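# Limit Laws for Modal Linear Regression with Small Bandwidths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The modal linear regression estimator maximizes a Gaussian kernel criterion with bandwidth $h$, and it is known to be asymptotically normal when $nh^5\to\infty$. This article finds limit laws for the global maximizer when that condition fails. We assume bounded predictors of fixed dimension, a compact parameter set, and smooth error densities with a unique, non-degenerate mode; the errors may be skewed and heteroscedastic. If $nh^5$ has a finite positive limit, the limit law is not normal. If $nh^5\to0$, $nh\ge n^{-o(1)}$ and the predictors satisfy a continuity condition, normality returns, with a new explicit rate, no bias and a covariance proportional to the inverse Hessian. If in addition $nh$ is at least a negative power of $\log n$, any fixed number of the highest separated peaks of the criterion are asymptotically independent with this same law. This yields a confidence region that requires no estimate of bias, density or curvature.

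*Key words:* asymptotic normality, extreme values, modal regression, Poisson approximation, undersmoothing

## 1. Introduction

Kernel estimation of a mode goes back to Parzen (1962). Its limit theory was developed by Eddy (1980), Romano (1988) and Grund & Hall (1995), among others; Chacón (2020) gives a survey. Lee (1989) carried the idea to regression with a fixed bandwidth. Kemp & Santos Silva (2012) and Yao & Li (2014) let the bandwidth $h$ tend to zero, which allows skewed errors. The resulting method is called modal linear regression (MODLR).

Yao & Li (2014, theorems 2.2 and 2.3) showed that a local maximizer of the MODLR criterion is asymptotically normal at rate $(nh^3)^{1/2}$, provided that $nh^5\to\infty$. For the global maximizer, Yamasaki & Tanaka (2020, theorem 1), refining Kemp & Santos Silva (2012), require $nh^5/\log n\to\infty$. Other work has changed the kernel (Yamasaki & Tanaka, 2023) or the estimator (Ota *et al.*, 2019). We know of no published limit law for the global maximizer when $nh^5\to0$, even without predictors.

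The condition $nh^5\to\infty$ makes the sample Hessian consistent. It already fails at $h\asymp n^{-1/5}$, the usual order in density estimation. Below that order many peaks compete for the maximum, and a Taylor expansion does not identify the winner. For bounded predictors, a compact parameter set and smooth error densities with a unique, non-degenerate mode, we prove the following.

(i) The limit law of Yao & Li holds for the global maximizer whenever $nh^5\to\infty$. It is replaced by a non-normal law when $nh^5$ has a finite positive limit.

(ii) Suppose that $nh^5\to0$, $nh\ge n^{-o(1)}$ and the predictors satisfy a continuity condition. Then the estimator is again asymptotically normal, with an explicit rate and covariance. The rate is $[nh\log\{1/(nh^5)\}]^{1/4}$ when $nh/\log n\to\infty$.

(iii) If moreover $nh\ge(\log n)^{-b}$ for some $b$, the $N$ highest separated peaks, for fixed $N$, behave like an independent normal sample centred at the true coefficient.

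Results (ii) and (iii) are the main contribution. They extend the range of bandwidths with a known limit law from $h\gg n^{-1/5}$ to $h=n^{-1}$ and slightly beyond. They do not improve the best rate $n^{-2/7}$, and our regularity conditions are stronger than those of Yao & Li.

Several tools are borrowed. Exponential changes of measure for maxima of random fields appear in Nardi *et al.* (2008), separated blocks in Leadbetter *et al.* (1983), and covariance bounds for associated variables in Newman (1980). The Gaussian process limit at $h\asymp n^{-1/5}$ is of the kind used by Mammen *et al.* (1992) to count modes. The smallest bandwidths lead to small clusters of points, as in the study of scan statistics by Penrose (2002).

Section 2 states the results. Section 3 gives examples and a confidence region, and Section 4 discusses limitations. The technical conditions and the proofs are in the Appendix.

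## 2. Modal linear regression with small bandwidths

### 2.1. The model and the estimator

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)$, where $x\in\mathbb R^p$ has first coordinate 1 and $p$ is fixed. We assume that $Y=x^T\beta_0+\epsilon$ and that the conditional density $g(\cdot\mid x)$ of $\epsilon$ has its mode at 0. With $\phi$ the standard normal density, the MODLR criterion is

$$Q_h(\beta)=\frac1{nh}\sum_{i=1}^n\phi\Big(\frac{y_i-x_i^T\beta}{h}\Big).\tag{1}$$

Throughout, $h=h_n\to0$ is deterministic and $\hat\beta$ is any measurable maximizer of (1) over a compact set $\Theta$. Put $f_0=\mathrm E\,g(0\mid x)$, $\nu_2=\int t^2\phi^2(t)dt$ and

$$J=\mathrm E\{g''(0\mid x)xx^T\},\qquad K=\mathrm E\{g'''(0\mid x)x\},\qquad L=\mathrm E\{g(0\mid x)xx^T\}.$$

The Appendix lists three conditions: (C1) on boundedness, (C2) on the error density and (C3) on the continuity of the predictors.

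### 2.2. Asymptotic properties of $\hat\beta$ for large and critical bandwidths

**Theorem 2.1.** *Assume (C1) and (C2).*

*(i) If $nh^5\to\infty$, then*

$$\sqrt{nh^3}\Big\{\hat\beta-\beta_0+\frac{h^2}2J^{-1}K+o_p(h^2)\Big\}\xrightarrow{D}N(0,\nu_2J^{-1}LJ^{-1}).\tag{2}$$

*(ii) If $nh^5\to c_*\in(0,\infty)$, then $(\hat\beta-\beta_0)/h$ converges in distribution to the almost surely unique maximizer $\xi$ of $Z(t)+\sqrt{c_*}\,t^TJt/2$. Here $Z$ is the centred Gaussian process on $\mathbb R^p$ with*

$$\mathrm{Cov}\{Z(t),Z(t')\}=(4\pi)^{-1/2}\,\mathrm E\big[g(0\mid x)e^{-\{x^T(t-t')\}^2/4}\big].$$

*The law of $\xi$ is not normal.*

Part (i) is the theorem of Yao & Li transferred to the global maximizer. The sign of the bias differs from theirs because a minus sign is lost when their equation (22) is solved. Both parts follow from standard arguments.

### 2.3. Asymptotic properties of $\hat\beta$ when $nh^5\to0$

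Let $\kappa(u)=e^{-u^2/2}$, $\lambda=nhf_0$ and $\ell=\frac14\log\{1/(nh^5)\}$. Define

$$\Psi(\theta)=\int\{e^{\theta\kappa(u)}-1\}du=\sqrt{2\pi}\sum_{j\ge1}\frac{\theta^j}{j!\sqrt j},\qquad\Gamma(\theta)=\theta\Psi'(\theta)-\Psi(\theta).$$

The function $\Gamma$ increases from 0 to $\infty$ on $(0,\infty)$. For large $n$ we may therefore define $\theta=\theta_n$, $k=k_n$ and $\Sigma$ by

$$\lambda\Gamma(\theta)=p\ell,\qquad k=\lambda\Psi(\theta),\qquad\Sigma=f_0(-J)^{-1}.\tag{3}$$

We also define the successive peaks of (1). Let $\hat\beta_{(1)}=\hat\beta$, and let $\hat\beta_{(l+1)}$ maximize $Q_h$ over those $\beta\in\Theta$ with $\|\beta-\hat\beta_{(i)}\|_\infty\ge2h$ for all $i\le l$.

**Theorem 2.2.** *Assume (C1)–(C3), $nh^5\to0$ and $nh\ge(\log n)^{-b}$ for some fixed $b$. Then, for every fixed $N$, the vectors*

$$\sqrt k\,(\hat\beta_{(l)}-\beta_0),\qquad l=1,\dots,N,$$

*converge jointly in distribution to independent $N(0,\Sigma)$ vectors.*

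For the highest peak, a different argument reaches still smaller bandwidths.

**Theorem 2.3.** *Assume (C1)–(C3), $nh^5\to0$ and $\liminf\log(nh)/\log n\ge0$. Then $k\to\infty$ and*

$$\sqrt k\,(\hat\beta-\beta_0)\xrightarrow{D}N(0,\Sigma).$$

The series for $\Psi$ and Laplace's method give

$$\begin{aligned}&\Psi\sim\sqrt{2\pi}\,\theta,\qquad\Gamma\sim\sqrt\pi\,\theta^2/2&&(\theta\to0),\\&\Psi\sim\Psi'\sim\sqrt{2\pi/\theta}\,e^\theta,\qquad\Gamma\sim\theta\Psi&&(\theta\to\infty).\end{aligned}\tag{4}$$

Hence, if also $nh/\log n\to\infty$, the conclusion of theorem 2.3 reads

$$\Big\{nh\log\frac1{nh^5}\Big\}^{1/4}(\hat\beta-\beta_0)\xrightarrow{D}N\Big\{0,\Big(\frac{f_0}{p\sqrt\pi}\Big)^{1/2}(-J)^{-1}\Big\}.\tag{5}$$

If instead $nh/\log n\to0$, then $k\sim p\log n/\log\{\log n/(nh)\}$.

Informally, the winning hyperplane owes its height to a chance excess of about $k$ nearby observations. The density of the residuals at zero is $f(\delta)=\mathrm E\,g(x^T\delta\mid x)$ for the coefficient $\beta_0+\delta$. The relative chance of finding the excess there is about $\{f(\delta)/f_0\}^k\approx\exp(-k\,\delta^T\Sigma^{-1}\delta/2)$. This explains why neither $K$ nor $L$ enters the limit.

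## 3. Examples and application

### 3.1. Two examples

*Example 1.* Assume (C1)–(C3) and let $h=n^{-s}$. For $1/5<s<1$, the error has exact order $n^{-(1-s)/4}(\log n)^{-1/4}$. For $s=1$, it has exact order $(\log\log n/\log n)^{1/2}$. By contrast, the variance suggested by (2) does not even tend to zero once $s\ge1/3$.

More generally, $\sqrt{nh^3}(\hat\beta-\beta_0)\to0$ in probability whenever $nh^5\to0$. This follows from (5) along subsequences where $nh^3$ stays away from zero, and from the compactness of $\Theta$ along those where $nh^3\to0$. With theorem 2.1(ii), it shows that under (C1)–(C3) the condition $nh^5\to\infty$ is necessary for (2).

*Example 2.* Condition (C3) cannot simply be deleted. Let $x=(1,D)^T$, where $D$ is binary with $P(D=d)=\alpha_d>0$, and let $g_d$ be the error density in group $d$. Take $\Theta$ to be a rectangle in terms of the two group modes. Then (1) splits into two problems with $p=1$. Applying (5) to each, given the group sizes, shows that the fitted mode of group $d$ has limiting variance

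$$\{\alpha_dg_d(0)/\sqrt\pi\}^{1/2}\big/\{\alpha_d|g_d''(0)|\}$$

on the scale of (5). Formula (5) with $p=2$ would put $f_0/2$ in place of $\alpha_dg_d(0)$. The two differ unless $\alpha_0g_0(0)=\alpha_1g_1(0)$.

### 3.2. Application to confidence regions

Yao & Li recommend running their algorithm from several starting values and keeping the best local maximum. Theorem 2.2 gives a use for the runners-up. Fix $N>p$, and let $\bar\beta$ and $\hat V$ be the sample mean and covariance of $\hat\beta_{(1)},\dots,\hat\beta_{(N)}$. Under the assumptions of that theorem, the continuous mapping theorem gives Hotelling's limit

$$\frac{N(N-p)}{p(N-1)}(\bar\beta-\beta_0)^T\hat V^{-1}(\bar\beta-\beta_0)\xrightarrow{D}F_{p,N-p}.$$

Inverting this statistic gives an ellipsoid with asymptotically exact coverage and diameter $O_p(k^{-1/2})$. It needs no bias correction and no estimate of $f_0$, $J$ or $k$.

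## 4. Summary and discussions

Under (C1)–(C3) and $nh\ge n^{-o(1)}$, the MODLR estimator is asymptotically normal on both sides of the order $h\asymp n^{-1/5}$, and not at that order. Above it, normality comes from the central limit theorem for the score. Below it, normality comes from the location of an extreme value.

Our results for $nh^5\to0$ do not cover discrete or unbounded predictors, or bandwidths smaller than $1/n$ by a power of $n$. They concern the exact highest peaks, and we do not show that any algorithm finds them. Several error terms in the proofs decay only like powers of $1/\ell$ or $1/k$, so accuracy in moderate samples needs separate study.

## Appendix

We use the following conditions.

**(C1)** $\|x\|\le B$ almost surely, $\Theta$ is compact, and $\beta_0$ is an interior point of $\Theta$.

**(C2)** $g(\epsilon\mid x)$ and its first three derivatives in $\epsilon$ are continuous in $\epsilon$ and bounded uniformly in $(\epsilon,x)$. Moreover, $g(\epsilon\mid x)<g(0\mid x)$ for $\epsilon\ne0$, $\inf_xg(0\mid x)>0$, and $J$ is negative definite.

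**(C3)** There are $a,C>0$ such that $P(|x^T\tau|\le s)\le Cs^a$ for all unit vectors $\tau$ and all $s>0$.

Condition (C3) holds if $p=1$, or if the non-constant predictors are bounded and have a bounded joint density.

*Notation.* The letters $c,C$ denote positive constants that do not depend on $n$. Put

$$z_i=(x_i,u_i),\quad u_i=\epsilon_i/h,\quad\kappa_t(x,u)=\kappa(u-x^Tt),\quad S(t)=\sum_i\kappa_t(z_i).$$

Then $\hat t=(\hat\beta-\beta_0)/h$ maximizes $S$ over $T=(\Theta-\beta_0)/h$. Let $\rho(dx)=g(0\mid x)P(dx)/f_0$, a probability measure that satisfies (C3) whenever the law of $x$ does. Let $q(x,\epsilon)=g(\epsilon\mid x)/g(0\mid x)\le1$. The mean measure of the sample is

$$\mu=q(x,hu)\,\mu_0,\qquad\text{where }\mu_0(dz)=\lambda\,\rho(dx)\,du.$$

The measure $\mu_0$ is invariant under the shears $u\mapsto u-x^Tt$. We write $P_\nu$ for the law under which the points $z_i$ form a Poisson process $\Pi$ with intensity $\nu$.

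We use four standard facts (Last & Penrose, 2018; Barbour *et al.*, 1992).

**(F1)** For bounded $\nu$-integrable $\omega$, $dP_{e^\omega\nu}/dP_\nu=\exp\{\sum\omega(z_i)-\int(e^\omega-1)d\nu\}$. Under $P_\nu$, the $j$th cumulant of $\sum\omega(z_i)$ is $\int\omega^jd\nu$.

**(F2)** (Harris–FKG) Bounded increasing functions of $\Pi$ are non-negatively correlated.

**(F3)** (Mecke) For $H\ge0$,

$$\mathrm E\sum_{I\subset\Pi,\,|I|=m}H(I,\Pi\setminus I)=\frac1{m!}\int\mathrm E\,H(\{z_1,\dots,z_m\},\Pi)\,d\nu^m.$$

**(F4)** The Binomial$(n,s)$ and Poisson$(ns)$ laws are within $s$ in total variation. A Poisson$(n)$ variable is at least $n$ with probability at least $1/2$. Hence an increasing event is at most twice as likely for the sample as under $P_\mu$.

By (C2), $f(\delta)=\mathrm E\,g(x^T\delta\mid x)$ has its unique maximum at 0, with Hessian $J$. So $f(\delta)\le f_0-c\|\delta\|^2$ on bounded sets. Let $H$ be $\kappa$ or $e^{\theta\kappa}-1$. At least half of $\int H$ comes from $[-1,1]$, since this is true of every power of $\kappa$. With $e_1$ the first unit vector, it follows that

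$$\int H(u-x^Tt)\,d\mu=nh\int H(u)f(ht+hue_1)\,du\le\lambda(1-ch^2\|t\|^2)\int H\tag{6}$$

for $2\le\|t\|\le C/h$. Finally, iterating the bound $|F(s)|\le\int_0^1(|F|+|F'|)$ shows that, on a unit cube $A\subset\mathbb R^d$,

$$\sup_A|F|\le\sum_{\alpha\in\{0,1\}^d}\int_A|\partial^\alpha F|.\tag{7}$$

### Proof of theorem 2.1

Define

$$Z_n(t)=\sqrt{nh}\,(Q_h-\mathrm EQ_h)(\beta_0+ht),\qquad d_n(t)=\sqrt{nh}\,\{\mathrm EQ_h(\beta_0+ht)-\mathrm EQ_h(\beta_0)\}.$$

We have $\mathrm E|\partial^\alpha\kappa_t(z_1)|^m\le Ch$ and $nh\to\infty$. By Rosenthal's inequality and (7), the supremum of any $|\partial^\alpha Z_n|$ over a unit cube has all moments bounded, uniformly in $n$ and in the cube.

Taylor expansion gives $d_n(t)=\sqrt{nh^5}\{t^TJt/2+o(1)\}$ locally uniformly. By (6) and $\mathrm EQ_h(\beta_0)\ge f_0-Ch^2$, we also have $d_n(t)\le-c\|t\|^2$ for $t\in T$ with $\|t\|\ge C$. So $\hat t$ lies in the unit cube at a distant $j\in\mathbb Z^p$ with probability at most $C\|j\|^{-2p}$. Summing over $j$ gives $\hat t=O_p(1)$.

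(i) Locally uniformly in $t$,

$$\nabla^2Q_h(\beta_0+ht)=J+o(1)+(nh^5)^{-1/2}\nabla^2Z_n(t)=J+o_p(1).$$

Hence $\hat\beta-\beta_0=-\{J+o_p(1)\}^{-1}\nabla Q_h(\beta_0)$. The score has mean $\mathrm E\{x\int\phi(u)g'(hu\mid x)du\}=h^2K/2+o(h^2)$. After centring and multiplication by $\sqrt{nh^3}$, it equals $\nabla Z_n(0)$, which tends to $N(0,\nu_2L)$ by Lindeberg's theorem. This proves (2).

(ii) Lindeberg's theorem and the bounds on the derivatives give $Z_n\to Z$ in distribution, locally uniformly, and $Z$ has smooth paths. The suprema of $|Z|$ over unit cubes have uniformly Gaussian tails. Thus $Z(t)+\sqrt{c_*}\,t^TJt/2$ tends to $-\infty$, and any maximizer satisfies $P(\|\xi\|>s)\le Ce^{-cs^4}$.

A continuous Gaussian process whose increments have positive variance has almost surely at most one maximizer. Tight maximizers of the approximating processes then converge to it in distribution (Kim & Pollard, 1990, lemma 2.6 and theorem 2.7).

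A normal law with the above tails is a point mass. The law of $\xi$ is symmetric, and $\xi\ne0$ almost surely because $\nabla Z(0)\sim N(0,\nu_2L)$. So $\xi$ is not normal. □

### Lemmas for theorem 2.2

The assumptions of theorem 2.2 are in force until its proof is complete. Put $r=1/(h\sqrt k)$, so that $\sqrt k(\hat\beta-\beta_0)=\hat t/r$.

By (4), if $\theta\le1$ then $k\asymp\lambda\theta$ and $\lambda\theta^2\asymp\ell$. If $\theta>1$, then $k\asymp\ell/\theta$ and $e^\theta\le C\ell/\lambda$. Also $\lambda<1$ implies $\ell\ge c\log n$, so that $1/\lambda\le\ell^C$. Since $r^4=e^{4\ell}\lambda/(f_0k^2)$, we obtain

$$\begin{gathered}\lambda\theta\le k,\qquad\lambda\theta^2\le C\ell,\qquad e^\theta\le\ell^C,\qquad r=e^\ell\ell^{O(1)},\\\frac k{\lambda+k}\asymp\min(\theta,1),\qquad k\ge\frac{k^2}{\lambda+k}\ge\frac{c\,\ell}{\log\ell}.\end{gathered}\tag{8}$$

Call a quantity *negligible* if it is $O(\ell^{-m})$ for every $m$, uniformly in its other arguments. Write $y\preceq y'$ if $y\le\{1+o(1)\}y'+r^{-p}\times(\text{negligible})$, again uniformly. Write $y\approx y'$ if this holds in both directions.

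Let $v_*=\lambda\Psi'(\theta)$. Call a level $v$ *high* if $v\ge v_*-C_0\theta^{-1}\log\ell$ for a fixed $C_0$. Since $k-\theta v_*=-p\ell$, high levels satisfy $e^{k-\theta v}\le\ell^Cr^{-p}$. Let $M(A)=\sup_AS$.

**Lemma 1.** *Let $\nu\le2\mu_0$, let $A,A'$ be unit cubes, and let $0\le\theta'\le\theta$. For $\tau=(t,t')\in A\times A'$, put $\omega_\tau=\theta\kappa_t+\theta'\kappa_{t'}$ and $\Lambda(\tau)=\int(e^{\omega_\tau}-1)d\nu$. Then, for every event $\mathcal B$ and every $y$,*

$$P_\nu\{\mathcal B,\ \theta M(A)+\theta'M(A')\ge y\}\le\ell^Ce^{-y}\,\sup_\tau e^{\Lambda(\tau)}\,\sup_\tau P_{e^{\omega_\tau}\nu}(\mathcal B)^{1/2}.$$

*In particular, if $\nu\le(1+1/k)\mu_0$ and $v$ is high, then*

$$P_\nu\{\mathcal B,\ M(A)>v\}\le\ell^Cr^{-p}\sup_{t\in A}P_{e^{\theta\kappa_t}\nu}(\mathcal B)^{1/2}.\tag{9}$$

*Proof.* Let $F(\tau)=\sum\omega_\tau(z_i)-\Lambda(\tau)$. By Markov's inequality, it suffices to bound $\mathrm E_\nu(1_{\mathcal B}\sup e^F)$. Write $\partial^\alpha e^F=e^FH_\alpha$, where $H_\alpha$ is a fixed polynomial in the derivatives of $F$ of positive order. By (7) and (F1), the expectation is at most

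$$\sum_\alpha\int_{A\times A'}\mathrm E_{e^{\omega_\tau}\nu}\big(1_{\mathcal B}|H_\alpha(\tau)|\big)\,d\tau.$$

Under the intensity $e^{\omega_\tau}\nu$, a derivative $\partial^\alpha F(\tau)$ of positive order has mean $\int(e^{\omega_\tau}\partial^\alpha\omega_\tau-\partial^\alpha e^{\omega_\tau})d\nu$. Its cumulant of order $j\ge2$ is $\int(\partial^\alpha\omega_\tau)^je^{\omega_\tau}d\nu$. After expansion, every term of these integrands contains at least two factors that are derivatives of $\omega_\tau$. Each cumulant is therefore at most $C\lambda\theta^2(1+\theta)^Ce^{2\theta}\le\ell^C$ in absolute value. So $H_\alpha$ has second moment at most $\ell^C$, and the Cauchy–Schwarz inequality gives the first claim. For (9), take $\theta'=0$ and note that $\Lambda\le k+1$. □

We next study a single cube. Put

$$A_0=[0,1]^p,\quad M=M(A_0),\quad G(v)=P_{\mu_0}(M>v),\quad\eta=\ell^{-4}/\theta,\quad R=\ell^{1/4},\quad W=\{|u|\le R\}.$$

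Call $\nu=(1+\psi)\mu_0$ *admissible* if $-1\le\psi\le1/k$ and

$$|\psi(x,0)|\le\frac{C(\log\ell)^2}k,\qquad|\psi(x,u)-\psi(x,0)|\le\frac{1+u^2}{k\ell}.$$

Its weight is $w(\nu)=\exp\{k\int\psi(x,0)\rho(dx)\}\le e$. For $U\subset W$, define

$$D_U(t)=\sum_{z_i\notin U}\kappa_t(z_i)-\int_{U^c}\kappa_t\,d\mu_0,\qquad M^U=\sup_{A_0}(S-D_U),\qquad\mathcal B_U=\Big\{\sup_{A_0}|D_U|>\eta\Big\}.$$

Thus $M^U$ depends only on the points in $U$, while $\mathcal B_U$ depends only on the others. Outside $\mathcal B_U$ we have $|M-M^U|\le\eta$.

**Lemma 2.** *Let $\nu$ be admissible and let $\mu_0(W\setminus U)/\lambda$ be negligible.*

*(a) The event $\mathcal B_U$ has negligible probability under every intensity $e^\omega\nu$ with $0\le\omega\le2\theta$.*

*(b) If $v$ is high and $|v'-v|\le\eta$, then $P_\nu(M>v')\approx P_\nu(M^U>v')\approx w(\nu)G(v)$.*

*(c) There is a high level $\bar v$ with $r^pG(\bar v)\to\infty$.*

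*Proof.* (a) For $t\in A_0$ and $\alpha\in\{0,1\}^p$, the quantity $\iota=\lambda^{-1}\int_{U^c}(1+u^2)|\partial^\alpha\kappa_t|\,d\mu_0$ is negligible. Moreover, $|e^\omega(1+\psi)-1|\le4\theta e^{2\theta}+|\psi|$. By (F1) and (8), the mean and variance of $\theta\,\partial^\alpha D_U(t)$ are $O(\ell^C\iota)$. Now apply (7) and Markov's inequality.

(b) By independence, part (a) and (9),

$$P_\nu(M^U>v+\eta)\preceq P_\nu(M>v)\preceq P_\nu(M^U>v-\eta).\tag{10}$$

We first compare $\nu$ with $\mu_0$. For the points in $W$, the log likelihood ratio is

$$\mathcal L=\sum_{z_i\in W}\log\{1+\psi(z_i)\}-\int_W\psi\,d\mu_0.$$

Fix $t\in A_0$ and consider either of the intensities $e^{\theta\kappa_t}\mu_0$ and $e^{\theta\kappa_t}\nu$. By (8),

$$\sup_W\psi^2\int_We^{\theta\kappa_t}d\mu_0\le C(\log\ell)^4\,\frac{\lambda R+k}{k^2}=O(\ell^{-1/2}).$$

So the variance and the summands of $\mathcal L$ are $O(\ell^{-1/2})$. Its mean is

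$$\int_W\psi\,(e^{\theta\kappa_t}-1)\,d\mu_0+O(\ell^{-1/2})=\log w(\nu)+O(\ell^{-1/2}).$$

The last step uses $\lambda\int(e^{\theta\kappa_t}-1)du=k$ for each $x$, of which a negligible fraction comes from $|u|>R$. By Bernstein's inequality, $\mathcal B=\{|\mathcal L-\log w(\nu)|>\ell^{-1/8}\}$ has negligible probability under both intensities.

Under either $P_\nu$ or $P_{\mu_0}$, independence gives $P(\mathcal B,M^W>v)\le2P(\mathcal B,M>v-\eta)$. The right side is $\preceq0$ by (9). Changing measure on $\mathcal B^c$ therefore gives $P_\nu(M^W>v)\approx w(\nu)P_{\mu_0}(M^W>v)$. With (10), this yields

$$w(\nu)G(v+2\eta)\preceq P_\nu(M>v)\preceq w(\nu)G(v-2\eta).\tag{11}$$

It remains to prove that $G(v-\eta)\approx G(v)$ for high $v$. Let $\mathcal B'$ be the event that, for some $t'\in A_0$, fewer than $c_1(\lambda+k)$ points satisfy

$$1/\ell\le|u-x^Tt'|\le1+B\sqrt p.$$

Fix $t,t'\in A_0$. Under the intensity $e^{\theta\kappa_t}\mu_0$, the number of points with $|u-x^Tt|\le1$ and $|u-x^Tt'|\ge2/\ell$ is Poisson. By (4) and (8), its mean is at least

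$$\lambda\{2+\Psi(\theta)/2-4e^\theta/\ell\}\ge c(\lambda+k).$$

A union bound over a $1/(B\ell)$-net of values $t'$ shows that, for small $c_1$, the event $\mathcal B'$ has probability at most $\ell^Ce^{-ck}$ under this intensity. This is negligible.

Now work under $P_{\mu_0}$, let $s=1/(k\ell)$, and replace every $u_i$ by $u_i/(1+s)$. The new process has the admissible intensity $(1+s)\mu_0$, whose weight tends to 1. Its field at $t'/(1+s)\in A_0$ is $\sum\kappa\{(u_i-x_i^Tt')/(1+s)\}$. No term is smaller than the corresponding term of $S(t')$. Outside $\mathcal B'$, the total increase is at least

$$cs(\lambda+k)/\ell^2\ge c\,\ell^{-3}/\theta>3\eta.$$

By (9) and (11),

$$G(v-3\eta)\preceq P_{(1+s)\mu_0}(M>v)\preceq G(v-2\eta).$$

This holds for all high $v$, so $G(v-\eta)\approx G(v)$. Part (b) now follows from (10) and (11).

(c) Under the intensity $e^{\theta\kappa_0}\mu_0$, the sum $\theta S(0)$ has summands in $[0,\theta]$, mean $\theta v_*$ and variance $\sigma^2=\lambda\theta^2\Psi''(\theta)$. Since $\theta^2\Psi''\ge2\Gamma$, we have $2p\ell\le\sigma^2\le\ell^C$. Split the process into arbitrarily many independent, identically distributed parts and apply the Berry–Esseen theorem. This shows that the distribution function of $\theta S(0)$ is within $C\theta/\sigma$ of the normal one.

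Let $y=C_0\log\ell$ and let $C_1$ be a large absolute constant. Since $y+\theta=o(\sigma)$, the variable $\theta\{S(0)-v_*\}$ falls in $(-y,-y+C_1(1+\theta)]$ with probability at least $1/\sigma$. By (F1),

$$G(v_*-y/\theta)\ge\sigma^{-1}e^{-p\ell+y-C_1(1+\theta)}\ge r^{-p}\ell^{C_0-C},$$

where $C$ does not depend on $C_0$. Take $C_0>C$. □

Fix $\Delta\in(0,1)$. The *cells* are the cubes $A_j=t_j+A_0$ that meet $T$, where $t_j$ runs through a translate of $(1+\Delta)\mathbb Z^p$. All bounds below are uniform in the translate. Write $M_j=M(A_j)$. A cell is *central* if $\|t_j\|\le r\log\ell$; central cells lie inside $T$ for large $n$. Two distinct cells are *close* if $\|t_i-t_j\|\le e^{\sqrt\ell}$.

**Lemma 3.** *Let $v,v'$ be high. The following hold under $P_\mu$.*

*(a) For central cells, $P(M_j>v)\approx w_jG(v)$, where $w_j=\exp\{-t_j^T\Sigma^{-1}t_j/(2r^2)\}$.*

*(b) The sum of $P(M_j>v)$ over non-central cells tends to 0.*

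*(c) The sum of $P(M_i>v,M_j>v')$ over close pairs of central cells tends to 0.*

*(d) If $G(v)+G(v')=O(r^{-p})$, the sum of $\mathrm{Cov}(1\{M_i>v\},1\{M_j>v'\})$ over pairs of distinct central cells tends to 0.*

*Proof.* (a) The shear by $t_j$ turns $A_j$ into $A_0$ and $\mu$ into $(1+\psi)\mu_0$, where $\psi(x,u)=q(x,hx^Tt_j+hu)-1$. This intensity is admissible, because $|\partial q/\partial\epsilon|\le C|\epsilon|$ and $kh^2=r^{-2}$. The logarithm of its weight is

$$k\{f(ht_j)/f_0-1\}=\log w_j+O\{k^{-1/2}(\log\ell)^3\}.$$

Apply lemma 2(b).

(b) Lemma 1 with $\theta'=0$ and (6) give $P(M_j>v)\le\ell^Cr^{-p}e^{-c\|t_j\|^2/r^2}$. The sum is at most $\ell^Ce^{-c(\log\ell)^2}$.

(c) The event is increasing, so we may replace $\mu$ by $\mu_0$. For integers $m\ge1$,

$$\int\kappa(u-s)\kappa(u)^mdu\le e^{-s^2/4}\int\kappa^{m+1},\qquad\int\kappa^{m+1}\ge2^{-1/2}\int\kappa^m.$$

For $t\in A_i$ and $t'\in A_j$ we have $\|t-t'\|\ge\Delta$, so $\int e^{-\{x^T(t-t')\}^2/4}d\rho\le1-c$. Expanding $e^{\theta\kappa_t}$ in powers gives $\int\kappa_{t'}e^{\theta\kappa_t}d\mu_0\le v_*-ck$. Also $v_*\le C(\lambda+k)$ by (4). Hence, for $\theta'\le\min(\theta,1)$,

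$$\Lambda(t,t')=k+\int(e^{\theta'\kappa_{t'}}-1)e^{\theta\kappa_t}d\mu_0\le k+\theta'(v_*-ck)+C\theta'^2(\lambda+k).$$

Take $\theta'$ to be a small multiple of $k/(\lambda+k)$. Lemma 1 and (8) give

$$P(M_i>v,M_j>v')\le\ell^Cr^{-p}e^{-c\ell/\log\ell}.$$

There are only $O\{(r\log\ell)^pe^{p\sqrt\ell}\}$ close pairs, so the sum tends to 0.

(d) The covariances are non-negative by (F2), and (c) handles the close pairs. For any other pair, let $W_i=\{|u-x^Tt_i|\le R\}$. By (C3),

$$\mu_0(W_i\cap W_j)/\lambda\le2R\,\rho\{|x^T(t_i-t_j)|\le2R\}$$

is negligible. So is $\lambda^{-1}\int\kappa_t\kappa_{t'}d\mu_0$ for $t\in A_i$ and $t'\in A_j$. With $\theta'=\theta$, it follows that

$$\Lambda(t,t')\le2k+\theta^2e^{2\theta}\int\kappa_t\kappa_{t'}\,d\mu_0=2k+o(1).$$

After the respective shears, apply lemma 2 to $A_i$ with $U=W_i\setminus W_j$, and to $A_j$ with $U'=W_j\setminus W_i$. The variables $M_i^U$ and $M_j^{U'}$ are independent. Lemma 1 with $\mathcal B=\mathcal B_U\cup\mathcal B_{U'}$ and lemma 2(a) give

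$$P(M_i>v,M_j>v')\le P(M_i^U>v-\eta)\,P(M_j^{U'}>v'-\eta)+r^{-2p}\times(\text{negligible}).$$

By lemma 2(b), the covariance is at most $r^{-2p}\{o(1)w_iw_j+\text{negligible}\}$. There are $O\{(r\log\ell)^{2p}\}$ pairs and $\sum w_j=O(r^p)$, so the sum tends to 0. □

### Proof of theorem 2.2

Write $\gamma=N(0,\Sigma)$ and $\hat t_{(l)}=(\hat\beta_{(l)}-\beta_0)/h$. By averaging over translates of the lattice, we can choose a deterministic translate such that

$$P(\text{some }\hat t_{(l)},\ l\le N,\text{ lies in no cell})\le Np\Delta.\tag{12}$$

Let $\Omega=\sum w_j\asymp r^p$, where the sum is over central cells. For $y>0$ put $v(y)=\inf\{v\ge\bar v:\Omega G(v)\le y\}$. For large $n$ we have $\Omega G\{v(y)\}\le y<\Omega G\{v(y)-\eta\}$. So $\Omega G\{v(y)\}\to y$ by lemma 2(b).

For a rectangle $F\subset\mathbb R^p$, possibly unbounded, let $\Xi(F,y)$ count the central cells with $t_j/r\in F$ and $M_j>v(y)$. Under $P_\mu$, lemma 3(a) and a Riemann sum give $\mathrm E\,\Xi(F,y)\to\gamma(F)y$.

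The joint Laplace transform of finitely many such counts has the form $\mathrm E\prod_j\chi_j$. Here $\chi_j\in[0,1]$, and $1-\chi_j$ is a non-negative combination of the indicators $1\{M_j>v(y)\}$. The function $\sum_{i<j}\chi_i-\prod_{i<j}\chi_i$ is non-decreasing in each $\chi_i$. So (F2) and induction give

$$0\le\mathrm E\prod_j\chi_j-\prod_j\mathrm E\chi_j\le\sum_{i<j}\mathrm{Cov}(\chi_i,\chi_j).$$

The right side tends to 0 by lemma 3(d), and $\max_j(1-\mathrm E\chi_j)\to0$. Hence the counts $\Xi(F,y)$ converge jointly to the counts in $F\times(0,y]$ of a Poisson process with intensity $\gamma\otimes dy$.

We now transfer this limit to the sample. The strip $|\epsilon|\le2Bk^{-1/2}\log\ell+h^{1/2}$ has probability tending to 0. By (F4), the sample and the Poisson process can be coupled to agree on it with probability tending to one. With probability tending to one, the points outside the strip contribute at most $2ne^{-1/(2h)}<\eta$ to $S$ on any central cell, in either model. By lemmas 2(b) and 3(a), the expected number of central cells with $|M_j-v(y)|\le\eta$ tends to 0 under $P_\mu$. So the counts have the same limit for the sample.

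Take a finite partition of $\mathbb R^p$ into rectangles and a long, fine grid of values $y$. With limiting probability as near to one as we wish, at least $N$ cells are counted and no two fall between the same consecutive levels. On that event, the counts determine the order of the $N$ highest central cells and the rectangles that contain their positions $t_j/r$. These positions therefore converge jointly to independent vectors with law $\gamma$. Moreover, with probability tending to one, the maxima of these cells exceed $\bar v$ and are tied with no other central cell.

By lemma 3(b), lemma 3(c) and (F4), with probability tending to one, no non-central cell exceeds $\bar v$ and no two close cells both do. Suppose also that the event in (12) does not occur. We claim that $\hat t_{(l)}$ lies in the $l$th highest cell. If this is true of the earlier peaks, the region excluded in defining $\hat t_{(l)}$ contains the $l-1$ highest cells and meets no other cell exceeding $\bar v$. Since $\hat t_{(l)}$ lies in some cell, the claim follows by induction. Let $n\to\infty$ and then $\Delta\to0$. □

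### Proof of theorem 2.3

By passing to subsequences and using theorem 2.2 and (8), we may assume that $\vartheta=\log(1/\lambda)$ satisfies $\log\log n=o(\vartheta)$ and $\vartheta=o(\log n)$. By (4),

$$k\sim p\log n/\vartheta\to\infty,\qquad1/h=n^{1+o(1)},\qquad r=1/(h\sqrt k)=n^{1+o(1)}.$$

In this proof $R=\log n$, and the *slab* of $t$ is $\{z:|u-x^Tt|\le R\}$. For a point set $\mathcal Z$, write $M(\mathcal Z)=\max_{t\in T}\sum_{z\in\mathcal Z}\kappa_t(z)$.

Let $\Pi$ consist of the first $N'$ terms of the sequence $z_1,z_2,\dots$, where $N'$ is an independent Poisson$(n-n^{2/3})$ variable. Then $\Pi$ is a Poisson process with intensity $(1-n^{-1/3})\mu$, and $P(N'\le n-2k)\to1$.

*Step 1: the winning slab holds about $k$ points.* For the sample or for $\Pi$, and for any unit cube $A$,

$$P(\text{the slab of some }t\in A\text{ holds at least }m\text{ points})\le(C\lambda R)^m=n^{-\{p+o(1)\}m/k}.\tag{13}$$

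The set $T$ is covered by $O(h^{-p})$ unit cubes. So for fixed $\Delta\in(0,1)$, with probability tending to one, no slab of a point of $T$ holds $(1+\Delta)k$ observations.

For a lower bound, thin $\Pi$ to intensity $\mu_0/3$ on a strip $|u|\le c/h$. Choose of order $h^{-p(1-\Delta/2)}$ points $t\in T$, at mutual distances at least $h^{-\Delta/2}$, whose slabs lie in this strip. Let $m=\lceil(1-\Delta)k\rceil$.

The number of points with $|u-x^Tt|\le\Delta$ is Poisson with mean $\alpha=2\Delta\lambda/3$. It equals $m$ with probability $s=n^{-p(1-\Delta)+o(1)}$, so the expected number of such $t$ tends to infinity. By (C3), two of these regions overlap in a set of mean measure $\alpha'\le n^{-c}$. Summing over the number $j$ of common points, both counts equal $m$ with probability at most

$$s^2e^{\alpha'}\sum_{j\ge0}\frac{(\alpha'm^2/\alpha^2)^j}{j!}=s^2\{1+o(1)\}.$$

By Chebyshev's inequality, $M(\Pi)\ge m\kappa(\Delta)$ with probability tending to one.

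Consequently, there is a sequence $\Delta_n\to0$ with the following property. With probability tending to one, $S(\hat t)>v_0:=(1-\Delta_n)k$ and the slab of $\hat t$ holds at most $(1+\Delta_n)k$ observations. From now on, $m$ ranges over the integers in $[v_0-1,(1+\Delta_n)k]$.

*Step 2: volume bounds.* For $v\ge v_0-1$, let

$$D_v=\Big\{e\in[-R,R]^m:\sum_i\kappa(e_i)>v\Big\}.$$

Let $a_v$ be the $(m-p)$-dimensional volume of its section $\{e_1=\dots=e_p=0\}$. Write $b(e)$ for the $(p+1)$th smallest of the $|e_i|$. For large $n$, we have $b(e)\le1$ on $D_v$, because $p+m\kappa(1)<v_0-1$.

Let $X$ be any $m\times p$ matrix with rows of norm at most $B$, and let $T'$ be a ball of radius $O(1/h)$. We claim that

$$\mathrm{Leb}(D_v+XT')\le Cm^{2p}h^{-p}a_v.\tag{14}$$

Let $u=e+Xt$ with $e\in D_v$ and $t\in T'$, and put $b=b(e)$. Outside a null set of $u$, we have $b>0$. For $\|t'-t\|\le c_2b/m$, with $c_2$ small, put $e'=(u-Xt')/(1+1/m)$.

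Every coordinate with $|e_i|\ge b$ satisfies $|e_i'|\le\{1-1/(4m)\}|e_i|$. The term $\kappa(e_i)$ with $|e_i|=b$ thus gains at least $cb^2/m$, where $c$ does not depend on $c_2$. Each of the at most $p$ terms with $|e_i|<b$ loses at most $2Bc_2b^2/m$. For small $c_2$, it follows that $e'\in D_v$ and $b(e')\le b$. Therefore

$$1\{u\in D_v+XT'\}\le Cm^p\int_{\mathrm{dist}(t',T')\le1}1\{e'\in D_v\}\,b(e')^{-p}\,dt'.$$

Integrating over $u$ bounds the left side of (14) by $Cm^ph^{-p}(1+1/m)^m\int_{D_v}b(e)^{-p}de$. In this integral the $p$ smallest coordinates lie in $[-b,b]^p$, and setting them to zero keeps $e$ in $D_v$. So the integral is at most $\binom mp2^pa_v$, which proves (14).

If $X$ has full rank, let $t(u)=(X^TX)^{-1}X^Tu$. By translation invariance, there is a finite number $\mathcal W_v(X)$ such that, for all Borel sets $F$,

$$\mathrm{Leb}\{u\in D_v+X\mathbb R^p:t(u)\in F\}=\mathcal W_v(X)\,\mathrm{Leb}(F).\tag{15}$$

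Let $\sigma$ be a set of $p$ rows. Restricted to vectors $e$ that vanish on $\sigma$, the map $(e,t)\mapsto e+Xt$ has Jacobian $|\det X_\sigma|$. Hence $\mathcal W_v(X)\ge|\det X_\sigma|\,a_v$.

*Step 3: regular designs.* Using (C3), choose $c_0>0$ such that $\rho(|x^T\tau|\le2c_0)\le1/(8p)$ for all unit vectors $\tau$. Call $X$, with rows $x_i^T$, *regular* if the following three conditions hold.

1. For every unit vector $\tau$, fewer than $k/(2p)$ rows satisfy $|x_i^T\tau|<c_0$.
2. The matrix $m^{-1}\sum x_ix_i^Tg''(0\mid x_i)/g(0\mid x_i)$ is within $m^{-1/4}$ of $J/f_0$.
3. The average $m^{-1}\sum q(x_i,x_i^T\delta)$ is within $m^{-1/4}$ of $f(\delta)/f_0$, for all $\delta$ within distance 1 of $\Theta-\beta_0$.

Hoeffding's inequality, applied on nets in $\tau$ and $\delta$, gives $\rho^m(X\text{ is not regular})\le Ce^{-c\sqrt m}$.

For regular $X$, the first condition gives $X^TX\ge cm\,\mathrm I$. By the Cauchy–Binet formula, some $|\det X_\sigma|$ is at least $c$. Hence

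$$\mathcal W_v(X)\ge c\,a_v.\tag{16}$$

Also, if $u=e+Xt$ with $\|e\|_\infty\le2R$, then $\|t(u)-t\|\le CR$. Suppose further that $t\in T$, and write $t(u)=rs$ and $\delta=s/\sqrt k$. Then $hu_i=x_i^T\delta+O(hR)$, and

$$\begin{aligned}\prod_iq(x_i,hu_i)&=e^{-s^T\Sigma^{-1}s/2+o(1)}&&\text{uniformly for bounded }s,\\\prod_iq(x_i,hu_i)&\le Ce^{-c\|s\|^2}&&\text{for all such }s.\end{aligned}\tag{17}$$

The first line follows from Taylor expansion and the second regularity condition. For the second line, use $\log q\le q-1$, with the second condition when $\|\delta\|$ is small and the third otherwise.

Put $V=\max\{M(\Pi),v_0\}$ and

$$\Upsilon_n=r^p(2\pi)^{p/2}(\det\Sigma)^{1/2}\sum_m\frac{\lambda^m}{m!}\,\mathrm E\int_{\text{regular}}\mathcal W_V(X)\,d\rho^m.$$

*Step 4: an upper bound for the law of $\hat t/r$.* With probability tending to one, no $p+1$ observations satisfy $|u_i-x_i^Tt|<n^{-p-1}$ for a common $t$. Indeed, given their predictors, choose a unit vector in $\mathbb R^{p+1}$ orthogonal to the columns of their design matrix. Its inner product with their errors has a bounded density and would have to be $O(hn^{-p-1})$. A union bound gives probability $O(h)$.

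Let $I$ be the set of observations in the slab of $\hat t$, and let $e$ be the vector of their residuals $u_i-x_i^T\hat t$. Let $v$ be the larger of $v_0$ and the value of $M$ for the remaining observations. With probability tending to one, $m=|I|$ is in the range of step 1, $b(e)\ge n^{-p-1}$ and $\sum\kappa(e_i)\ge v-n\kappa(R)$. Dividing $e$ by $1+1/n$ then increases $\sum\kappa(e_i)$ by at least $cn^{-2p-3}>n\kappa(R)$. So $e\in(1+1/n)D_v$.

Take a union bound over $I$ and use $\binom nm\le n^m/m!$. The set $D_v$ decreases in $v$. Conditioning on $N'\le n-m$ therefore allows us to replace the remaining observations by $\Pi$, at the cost of a factor $1/P(N'\le n-m)\to1$. For closed $F\subset\mathbb R^p$, we obtain

$$P(\hat t/r\in F)\le o(1)+\{1+o(1)\}\sum_m\frac{\lambda^m}{m!}\,\mathrm E\int\!\!\int_{(1+1/n)D_V+X(T\cap rF)}\prod_iq(x_i,hu_i)\,du\,d\rho^m.$$

The dilation changes volumes by a factor of at most $(1+1/n)^m\to1$. By (15), (17) and $R/r\to0$, regular $X$ contribute at most $\Upsilon_n\{\gamma(F)+o(1)\}$. For the other $X$, use $q\le1$, (14), (16) and $h^{-p}=r^pk^{p/2}$. They contribute at most $Ck^{5p/2}e^{-c\sqrt k}\,\Upsilon_n$. Thus

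$$P(\hat t/r\in F)\le\Upsilon_n\{\gamma(F)+o(1)\}+o(1).\tag{18}$$

*Step 5: $\limsup\Upsilon_n\le1$.* Fix a ball $F_0$. Call $I\subset\Pi$, with design matrix $X$ and scaled errors $u$, a *candidate* if its size is in the range of step 1, $X$ is regular, $t(u)\in rF_0$, and

$$u\in D_v+X\mathbb R^p\quad\text{for }v=\max\{M(\Pi\setminus I),v_0\}.$$

By (F3), (15) and (17), the expected number of candidates is $\Upsilon_n\{\gamma(F_0)+o(1)\}$.

A candidate has more than $v_0$ points. It lies in the slab of some $t_I\in T$ with $\sum_{z\in I}\kappa_{t_I}(z)>M(\Pi\setminus I)$. Two candidates therefore cannot be disjoint. Call $I$ *isolated* if no slab of a point of $T$ that holds more than $v_0$ points meets both $I$ and $\Pi\setminus I$. Two isolated candidates would contain each other, so there is at most one.

Apply (F3) to the candidates that are not isolated. The points of $I$ are now fixed, and the other points form a copy of $\Pi$. Being a candidate is a decreasing event in this copy, and failing to be isolated is an increasing event. By (F2), their joint probability is at most the product of their probabilities. We show that the second probability is $o(1)$, uniformly in $I$. Suppose that the offending slab belongs to $t$ and holds $j\ge1$ points of $I$.

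- If $j\ge k/(2p)$, the first regularity condition gives $\|t-t_I\|\le2R/c_0$. Then $\Pi$ has a point in a fixed set of mean measure $O(\lambda R)=o(1)$.
- If $j<k/(2p)$, the slab holds more than $v_0-k/(2p)$ points of $\Pi$. Since the first coordinate of $x$ is 1, the $t\in T$ whose slabs meet $I$ are covered by $O(mRh^{1-p})$ unit cubes. By (13), this case has probability at most $n^{p-1+o(1)}n^{-p+1/2+o(1)}=o(1)$.

So the candidates that are not isolated account for a vanishing fraction of the expected number. Hence $\Upsilon_n\{\gamma(F_0)+o(1)\}\le1$. Letting $F_0$ increase to $\mathbb R^p$ gives $\limsup\Upsilon_n\le1$.

By (18), $\limsup P(\hat t/r\in F)\le\gamma(F)$ for every closed $F$. The portmanteau theorem completes the proof. □
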